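# SIMULTANEOUS SPARSE REGRESSION AND HYPERBOLIC POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shu showed that a hyperbolic linear principal minor polynomial of degree $k$ gives a convex relaxation of sparse linear regression, and that for each response vector, some $k$ features do at least as well as the value of this relaxation. We show that the features can be chosen before the response is known. For every such polynomial, one set of fewer than $k(1+\epsilon^{-1/3})^3$ features comes within a factor $1+\epsilon$ of the relaxation for all responses at once. This number is asymptotically optimal as $\epsilon\to0$, and no bound linear in $k$ holds without hyperbolicity. For the characteristic coefficients, we efficiently find such a set with $k+\lceil k/\epsilon\rceil$ features, which is optimal up to one feature. The main step is to show that every hyperbolic relaxation of degree $k$ is dominated, up to an arbitrarily small error, by a weighted ridge regression with at most $3k$ degrees of freedom.

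## 1. Introduction

In sparse linear regression, we try to explain a response using only a few of the features in a data set. Usually the features are chosen with the response in hand. In many situations, such as placing sensors or compressing a data set, they must be chosen once and then used for every response. We will show that the guarantees which hyperbolic polynomials give for the first problem extend to the second.

Let $A\in\mathbb{R}^{m\times n}$ have columns $v_1,\dots,v_n$, and let $A_S$ consist of the columns indexed by $S\subseteq[n]$. For $b\in\mathbb{R}^m$, write
$$\ell(A_S,b)=\min_x\|A_Sx-b\|^2.$$
Fix $k\ge1$ and nonnegative weights $\vec a=(a_T:T\in\binom{[n]}{k})$. They define the *linear principal minor* (lpm) polynomial
$$p_{\vec a}(X)=\sum_T a_T\det(X|_T),$$
where $X|_T$ is a principal submatrix. We always assume that $p_{\vec a}(A^\intercal A)>0$. Draw $T$ with probability proportional to $a_T\det(A^\intercal A|_T)$, and let $\eta_{\vec a}(A,b)=\mathbb{E}[\ell(A_T,b)]$. Shu [17, Theorems 2.1 and 3.3] proved that
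$$\eta_{\vec a}(A,b)=\|b\|^2+1-\frac{p_{\vec a}(A^\intercal A+A^\intercal bb^\intercal A)}{p_{\vec a}(A^\intercal A)},\tag{1.1}$$
and that if $p_{\vec a}$ is hyperbolic with respect to $I$, this is the value of a convex program over its hyperbolicity cone. The resulting guarantee is that
$$\text{for every } b \text{ there is an } S \text{ with } |S|=k \text{ and } \ell(A_S,b)\le\eta_{\vec a}(A,b).$$
It was extended to sparse quadratic programs in [18].

Our main result, Theorem 4.7, exchanges the quantifiers. If $p_{\vec a}$ is hyperbolic and $\epsilon>0$, then
$$\text{there is an } S \text{ with } |S|<k(1+\epsilon^{-1/3})^3 \text{ and } \ell(A_S,b)\le(1+\epsilon)\eta_{\vec a}(A,b)\text{ for every } b.$$
The bound does not depend on the dimensions or the conditioning of $A$. If $b$ is only required to range over a subspace of dimension $r$, then fewer than $3k+\min(r,3k)/\epsilon$ columns suffice.

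For the *characteristic coefficients*, where $\vec a=\vec 1$, Theorem 3.1 lowers the number of columns to $k+\lceil\min(r,k)/\epsilon\rceil$ and finds them in polynomial time. It also shows that $k+\lceil k/\epsilon\rceil-1$ columns can be necessary to handle all $b$. Thus the leading term $k/\epsilon$ of the main result cannot be improved.

Shu's guarantee for a single response holds for all nonnegative weights. Ours needs hyperbolicity: without it, no bound linear in $k$ holds for any $\epsilon$ (Theorem 5.1).

The closest earlier results concern unweighted determinantal point processes. When the size of the sample is not fixed, the expected loss is exactly a ridge regression loss [10, 11], and the case of fixed size is studied in [16]. Combining this with ridge leverage score sampling [1], or with the sparsification theorem of [7], gives a constant factor for $\vec a=\vec 1$ with $O(k\log k)$ or $O(k)$ columns respectively. Cai, Xu and Xu [5, 6] bound the spectral norm of a residual using interlacing polynomials, and Section 2 uses the same method. Guruswami and Sinop [12] found a tradeoff of the shape $k+k/\epsilon$ for low rank approximation in the Frobenius norm, where the error is a sum over responses.

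We know of no earlier result of this kind for general hyperbolic weights. The formula for $\eta_{\vec 1}$ in terms of singular values is then unavailable, and the random set $T$ need not even be negatively correlated. For instance, it can be a uniformly random perfect matching of a bipartite graph. The main new ingredient is a comparison of $\eta_{\vec a}$ with ridge regression (Theorems 4.5 and 4.6), in which the penalties come from a fixed point equation.

The paper is organized as follows. Section 2 shows how to match a ridge regression using few columns, and Section 3 applies this to the characteristic coefficients. Section 4 treats all hyperbolic lpm polynomials. Section 5 gives the example with nonhyperbolic weights.

## 2. Selecting Columns for Ridge Regression

For a diagonal matrix $W$ with positive diagonal entries $w_1,\dots,w_n$, define the *ridge loss* and its *degrees of freedom* by
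$$\rho_W(A,b)=\min_x\left(\|Ax-b\|^2+x^\intercal W^{-1}x\right)=b^\intercal(I+AWA^\intercal)^{-1}b,$$
$$d(W)=\operatorname{tr}\left((I+AWA^\intercal)^{-1}AWA^\intercal\right).$$
The component of $b$ orthogonal to the columns of $A$ adds the same amount to each of $\ell$, $\eta_{\vec a}$ and $\rho_W$. In this section and the next, we therefore restrict to the column space and assume that $A$ has rank $m\ge1$.

### 2.1. Roots of Derivatives.

Let $g$ be a nonconstant real rooted polynomial with roots $\mu_1\ge\mu_2\ge\cdots$. For $t>\mu_1$, let
$$\psi_g(t)=\frac{g(t)}{g'(t)}=\Big(\sum_j\frac1{t-\mu_j}\Big)^{-1}.$$
This is a multiple of a harmonic mean, so it is positive, increasing and concave. Also $\psi_g(t)\le t-\mu_1$, with strict inequality if $\deg g\ge2$. The next lemma is the barrier estimate used for restricted invertibility [19, 14].

**Lemma 2.1.** *If $\deg g\ge2$, $t>\mu_1$ and $0<h\le\psi_g(t)$, then $t-h$ exceeds all roots of $g'$, and $\psi_{g'}(t-h)\ge h$.*

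*Proof.* The point $t'=t-h$ exceeds $\mu_1$, and so it exceeds the roots of $g'$. Since $\psi_g'=1-\psi_g/\psi_{g'}$, concavity gives
$$h\le\psi_g(t)\le\psi_g(t')+h\left(1-\frac{\psi_g(t')}{\psi_{g'}(t')}\right).$$
This rearranges to $\psi_{g'}(t')\ge h$. □

### 2.2. A Greedy Method.

Fix a symmetric $m\times m$ matrix $X$, and let $Z=AWA^\intercal\succ0$. Let $S^\perp$ be the space of vectors orthogonal to the columns of $A_S$. Let $q_S(t)$ be the determinant of the quadratic form $X+tZ$ restricted to $S^\perp$, in an orthonormal basis. This polynomial is real rooted with positive leading coefficient. We write $q=q_\varnothing$.

**Algorithm 1** Simultaneous selection of $K$ columns

```
S ← ∅
for j = K−1, ..., 0 do
    find i with v_i outside the span of A_S such that
        the j-th derivative of q_{S+i} has no positive root
    S ← S + i
end for
return S
```

A real rooted polynomial with positive leading coefficient has no positive root exactly when it has no negative coefficient. So the algorithm uses polynomially many arithmetic operations. Its analysis follows Ravichandran's argument for principal submatrices [15]; see also [5, 6].

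**Lemma 2.2.** *If $0\le K<m$ and $q^{(K)}$ has no positive root, then Algorithm 1 returns a set $S$ of size $K$ such that $X$ is positive semidefinite on $S^\perp$.*

*Proof.* If $K=0$, then $X+tZ$ is nonsingular for all $t>0$ and positive definite for large $t$, so $X\succeq0$.

Let $K\ge1$. Jacobi's formula gives
$$q'=\sum_{i:\,v_i\ne0}w_i\|v_i\|^2q_{\{i\}}.$$
By Cauchy's interlacing theorem, applied in the inner product defined by $Z$, each $q_{\{i\}}$ in this sum interlaces $q$. Differentiation preserves interlacing, so the polynomials $q_{\{i\}}^{(K-1)}$ have a common interlacing. In such a family, the largest root of some member is at most the largest root of the weighted sum [13, Lemma 4.2], which here is $q^{(K)}$. So the first step succeeds. Now project all columns onto $v_i^\perp$, restrict $X$ to this space, and apply induction. □

**Lemma 2.3.** *Suppose that $X+Z\succ0$, and let $\phi=\operatorname{tr}((X+Z)^{-1}Z)$. Then there is a set $S$ with $|S|<\phi$ such that $X$ is positive semidefinite on $S^\perp$.*

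*Proof.* Let $K=\lceil\phi\rceil-1$. If $K\ge m$, take a basis among the columns. Otherwise, note that $1$ exceeds the roots of $q$, and that $\psi_q(1)=1/\phi$. Applying Lemma 2.1 $K$ times gives $\psi_{q^{(K)}}(1-K/\phi)\ge1/\phi$. The roots of $q^{(K)}$ are therefore at most $1-(K+1)/\phi\le0$, and Lemma 2.2 applies. □

**Lemma 2.4.** *Let $W$ and $W'$ be positive diagonal matrices, let $N=I+AWA^\intercal$, and let $\epsilon>0$.*

*(a) There is a set $S$ with $|S|<d(W)+\epsilon^{-1}\operatorname{tr}(N^{-1}AW'A^\intercal)$ such that $\ell(A_S,b)\le(1+\epsilon)\rho_{W'}(A,b)$ for all $b$.*

*(b) For each subspace $V$ of dimension $r$, there is a set $S$ with $|S|<d(W)+r/\epsilon$ such that $\ell(A_S,b)\le(1+\epsilon)\rho_W(A,b)$ for all $b\in V$.*

*Proof.* For (a), apply Lemma 2.3 with $X=\epsilon I-AW'A^\intercal$ and $Z=A(\epsilon W+W')A^\intercal$. Since $X+Z=\epsilon N$, the number $\phi$ is the stated bound.

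Given $b$, let $u$ be its projection onto $S^\perp$, so that $\ell(A_S,b)=\|u\|^2=u^\intercal b$. By the Cauchy–Schwarz inequality and $u^\intercal Xu\ge0$,
$$\|u\|^4\le u^\intercal(I+AW'A^\intercal)u\cdot\rho_{W'}(A,b)\le(1+\epsilon)\|u\|^2\rho_{W'}(A,b).\tag{2.1}$$

For (b), let the columns of $B$ be a basis of $V$ with $B^\intercal N^{-1}B=I$. Take $X=I-BB^\intercal/(1+\epsilon)$ and $Z=AWA^\intercal$. Then
$$(X+Z)^{-1}=N^{-1}+\epsilon^{-1}N^{-1}BB^\intercal N^{-1}\succ0,$$
and $Z\preceq N$ gives $\phi\le d(W)+r/\epsilon$. If $b=Bc$, then $\|c\|^2=\rho_W(A,b)$. With $u$ as before,
$$\|u\|^4=(u^\intercal Bc)^2\le\|B^\intercal u\|^2\|c\|^2\le(1+\epsilon)\|u\|^2\rho_W(A,b).\qquad\square$$

## 3. Characteristic Coefficients

**Theorem 3.1.** *Let $A$ have rank at least $k$, let $V$ be a space of responses of dimension $r$, and let $\epsilon>0$. There is a set $S$ with $|S|\le k+\lceil\min(r,k)/\epsilon\rceil$ such that*
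$$\ell(A_S,b)\le(1+\epsilon)\eta_{\vec 1}(A,b)\quad\text{for all }b\in V.$$
*Given a singular value decomposition of $A$, it can be found with polynomially many arithmetic operations. For every $k$ and $\epsilon$, there are $A$ and $V$ that require $k+\lceil k/\epsilon\rceil-1$ columns.*

*Proof.* Let $K=k+\lceil\min(r,k)/\epsilon\rceil$. We may assume that $K<m$, since otherwise we can take a basis among the columns.

Let $\lambda_1\ge\dots\ge\lambda_m>0$ be the eigenvalues of $AA^\intercal$, and let $\lambda_{-i}$ be this list without $\lambda_i$. Write $b$ in an orthonormal eigenbasis. Then (1.1) gives the known formula (compare [16])
$$\eta_{\vec 1}(A,b)=\|b\|^2-\sum_i\frac{\lambda_ie_{k-1}(\lambda_{-i})}{e_k(\lambda)}b_i^2=\sum_i\frac{b_i^2}{1+\lambda_ie_{k-1}(\lambda_{-i})/e_k(\lambda_{-i})},$$
where $e_j$ is the elementary symmetric polynomial of degree $j$.

Scale $A$ so that $e_k(\lambda_{-1})=e_{k-1}(\lambda_{-1})$, which changes neither $\ell$ nor $\eta_{\vec 1}$. By Newton's inequalities, $e_k/e_{k-1}$ is nondecreasing in each variable. So $e_k(\lambda_{-i})\ge e_{k-1}(\lambda_{-i})$ for all $i$, and hence
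$$\rho_I(A,b)\le\eta_{\vec 1}(A,b)\quad\text{for all }b.$$

Suppose first that $r<k$. Consider a sum of independent Bernoulli variables with means $\lambda_i/(1+\lambda_i)$, for $i\ge2$. Its distribution is log-concave and gives equal probability to $k-1$ and $k$, so $k-1$ is a mode. By Darroch's theorem [9], the mean of such a sum is within $1$ of each mode. Therefore
$$d(I)\le\frac{\lambda_1}{1+\lambda_1}+k<k+1,$$
and Lemma 2.4(b) gives the result.

Now suppose that $r\ge k$, and let $s=\lceil k/\epsilon\rceil$, so that $K=k+s$. Take $X=\epsilon I-AA^\intercal$ and $W=I$. We separate the largest root of $q$ from the others:
$$q(t)=\lambda_1(t-\mu)g(t),\qquad \mu=1-\frac{\epsilon}{\lambda_1},\qquad g(t)=\prod_{i\ge2}\big(\epsilon+(t-1)\lambda_i\big).$$
The roots of $g$ are less than $1$, and $g^{(j)}(1)=j!\,\epsilon^{m-1-j}e_j(\lambda_{-1})$. Our scaling thus gives $\psi_{g^{(k-1)}}(1)=\epsilon/k\ge1/s$.

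Apply Lemma 2.1 $s$ times with $h=1/s$. The roots of $g^{(K-1)}$ are then negative, and $\psi_{g^{(K-1)}}(0)\ge1/s$. Since $\mu<1<K/s$, for all $t\ge0$ we have
$$q^{(K)}(t)=\lambda_1g^{(K)}(t)\left(t-\mu+K\psi_{g^{(K-1)}}(t)\right)>0.$$
Lemma 2.2 and (2.1), with $W'=I$, give the result for all $b$. In both cases, $S$ is found by Algorithm 1.

For the lower bound, let $n=k+\lceil k/\epsilon\rceil-1$, $A=I_n$ and $V=\mathbb{R}^n$. Each column has $\eta_{\vec 1}(A,v_i)=1-k/n<1/(1+\epsilon)$, while $\ell(A_S,v_i)=1$ if $i\notin S$. So every column is needed. □

## 4. Hyperbolic Relaxations and Ridge Regression

### 4.1. Stable Polynomials.

We call a real polynomial *stable* if it is identically zero, or if it has no zero at which every variable has positive imaginary part. If $p_{\vec a}$ has nonnegative coefficients and is hyperbolic with respect to $I$, then
$$f(x)=\sum_Ta_T\prod_{i\in T}x_i$$
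is stable; see [3] and [17, Theorem 3.1]. This is the only way in which we use hyperbolicity.

We need the following standard facts, for which [20] is a general reference.

- If $X$ is symmetric and all $Y_j\succeq0$, then $\det(X+\sum_jy_jY_j)$ is stable.
- Stability is preserved by products, differentiation, identifying two variables, and setting a variable to a real number.
- Deleting all monomials that are not multiaffine from a homogeneous stable polynomial preserves stability [8].
- If $c_0+c_1y_1+c_2y_2+c_3y_1y_2$ is stable, then the *Rayleigh inequality* $c_1c_2\ge c_0c_3$ holds [4].

Until Section 4.5, we assume that $(A,\vec a)$ is *generic*, meaning that $f$ is stable, every $a_T$ is positive, the columns of $A$ are linearly independent, and $k<n$.

### 4.2. The Matrix of Expected Losses.

Define polynomials $\Delta_U$ in a symmetric $m\times m$ matrix $X$ by
$$\det\Big(X+\sum_jt_jv_jv_j^\intercal\Big)=\sum_{U\subseteq[n]}\Delta_U(X)\prod_{j\in U}t_j.\tag{4.1}$$
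We take gradients with respect to the trace inner product. For $X\succ0$, we have $\Delta_U=\det(X)\det(A_U^\intercal X^{-1}A_U)>0$, and
$$\nabla\Delta_U=\Delta_U\cdot X^{-1/2}(I-P_U)X^{-1/2},\tag{4.2}$$
where $P_U$ is the orthogonal projection onto the column space of $X^{-1/2}A_U$.

Let
$$R=\sum_Ta_T\Delta_T,\qquad M(X)=\frac{\nabla R(X)}{R(X)}.$$
By (4.2), $b^\intercal M(I)b=\eta_{\vec a}(A,b)$, and for $X\succ0$,
$$0\prec M(X)\preceq X^{-1},\qquad\operatorname{tr}(XM(X))=m-k.\tag{4.3}$$
Here $M(X)$ is nonsingular because no nonzero vector lies in the span of every $A_T$.

For each column $i$, we define four more polynomials:
$$\alpha_i=\sum_{T\ni i}a_T\Delta_{T-i},\quad\beta_i=\sum_{T\not\ni i}a_T\Delta_T,\quad\gamma_i=\sum_{T\ni i}a_T\Delta_T,\quad\delta_i=\sum_{T\not\ni i}a_T\Delta_{T+i}.$$
They are positive for $X\succ0$, and they satisfy $\beta_i+\gamma_i=R$ and $\sum_i\gamma_i=kR$. By (4.1) and (4.2),
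$$v_i^\intercal(\nabla\alpha_i)v_i=\gamma_i,\qquad v_i^\intercal(\nabla\beta_i)v_i=\delta_i,\qquad(\nabla\gamma_i)v_i=(\nabla\delta_i)v_i=0.\tag{4.4}$$

The gradient of (4.1) is the adjugate of $X+\sum_jt_jv_jv_j^\intercal$. Multiplying this matrix by its adjugate, extracting the coefficient of $\prod_{j\in T}t_j$, and summing with weights $a_T$ gives
$$X\nabla R+\sum_iv_iv_i^\intercal\nabla\alpha_i=R\cdot I.\tag{4.5}$$

**Lemma 4.1.** *Let $X$ be symmetric and let $Y_1,Y_2\succeq0$. Evaluated at $X+y_1Y_1+y_2Y_2$, both $R$ and $\alpha_i+s\beta_i+t\gamma_i+st\delta_i$ are stable in the variables $y_1,y_2,s,t$.*

*Proof.* We pair two stable polynomials, as in [2]. The polynomial $\sum_Ta_T\prod_{j\notin T}s_j$ is stable, since it equals $\pm s_1\cdots s_nf(-1/s_1,\dots,-1/s_n)$. Multiply it by (4.1), evaluated at $X+y_1Y_1+y_2Y_2$.

For an index $j$, identify $s_j$ with $t_j$, differentiate in this variable, and set it to zero. This preserves stability. It keeps exactly the terms $(T,U)$ in which $j$ belongs to both sets or to neither. Doing this for all $j$ gives $R$, and doing it for all $j\ne i$ gives the second polynomial. □

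The next lemma compares the term $v_i^\intercal\nabla\alpha_i$ in (4.5) with a multiple of $v_i^\intercal M$.

**Lemma 4.2.** *Fix $X\succ0$ and $b\in\mathbb{R}^m$, and scale $\vec a$ so that $R(X)=1$. With everything evaluated at $X$, let*
$$\omega_i=\frac{\gamma_i}{\delta_i},\qquad\kappa_i=1-\frac{\delta_i}{v_i^\intercal X^{-1}v_i},$$
$$x_i=v_i^\intercal(\nabla\alpha_i)b,\qquad z_i=v_i^\intercal Mb,\qquad h_i=b^\intercal(\nabla\gamma_i-\omega_i\nabla\delta_i)b.$$
*Then $0\le\kappa_i\le1$, $h_i\ge0$, and*
$$(x_i-\omega_iz_i)^2\le\kappa_i\omega_ih_i.\tag{4.6}$$
*Moreover, if $D_Y$ denotes the derivative in the direction $Y=\sum_i\omega_iv_iv_i^\intercal$, then*
$$\sum_ih_i=-b^\intercal(D_YM)b\ge\sum_i\omega_iz_i^2.\tag{4.7}$$

*Proof.* We drop the index $i$ while proving (4.6). By (4.4), $\delta=v^\intercal Mv$, so (4.3) gives $0\le\kappa\le1$.

Take the second polynomial in Lemma 4.1 along $X+ycc^\intercal$, for any vector $c$. It is multiaffine in $y,s,t$. The Rayleigh inequality for its $t$-derivative, with $c=b$, says that $h\ge0$.

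Fixing a real $s$ instead, the Rayleigh inequality in $y$ and $t$ holds for every $c$, and says that
$$F(s)=(\gamma+s\delta)(\nabla\alpha+s\nabla\beta)-(\alpha+s\beta)(\nabla\gamma+s\nabla\delta)\succeq0.$$
By (4.4),
$$v^\intercal F(s)v=(\gamma+s\delta)^2,\qquad v^\intercal F(s)b=(\gamma+s\delta)(x+sz).$$
The Cauchy–Schwarz inequality gives $(x+sz)^2\le b^\intercal F(s)b$ for $s\ne-\omega$. By continuity this also holds at $s=-\omega$, where it reads
$$(x-\omega z)^2\le(\omega\beta-\alpha)h=\omega\Big(\beta-\frac{\alpha\delta}{\gamma}\Big)h.$$
We have $\beta\le1$, and (4.2) and (4.4) give $\gamma\le\alpha\,v^\intercal X^{-1}v$. So the expression in parentheses is at most $\kappa$, which proves (4.6).

For (4.7), note that the derivative of $R$ in the direction $v_iv_i^\intercal$ is the polynomial $\delta_i$. The derivative of $M$ in this direction is therefore $-E_i$, where $E_i=\delta_iM-\nabla\delta_i$. Since $\sum_i\omega_i\delta_i=k$ and $\sum_i\nabla\gamma_i=kM$,
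$$-D_YM=\sum_i\omega_iE_i=\sum_i(\nabla\gamma_i-\omega_i\nabla\delta_i).$$
This is the equality in (4.7).

The Rayleigh inequality for $R(X+y_1v_iv_i^\intercal+y_2cc^\intercal)$ shows that $E_i\succeq0$. As $v_i^\intercal E_iv_i=\delta_i^2$ and $v_i^\intercal E_ib=\delta_iz_i$, the Cauchy–Schwarz inequality gives $b^\intercal E_ib\ge z_i^2$. □

So the errors in (4.6) add up to a derivative of $M$. The same kind of derivative appears, with a favorable sign, when we pass from $M(X)$ back to $M(I)$.

**Lemma 4.3.** *If $Z\succeq0$ and $X=I+Z$, then*
$$M(X)M(I)^{-1}M(X)\preceq M(X)+D_ZM(X).$$

*Proof.* Let $g(t)=R(I+tZ)$. It is stable and positive for $t\ge0$, so its distinct roots $-\mu_j$ are real and negative. For a vector $c$, let $\varphi(t)=c^\intercal M(I+tZ)c$. By Lemma 4.1, the polynomial
$$R(I+tZ+ycc^\intercal)=g(t)(1+y\varphi(t))$$
is stable. Hence $\varphi$ maps the upper half plane into the closed lower half plane.

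A real rational function with this property, and with poles among the $-\mu_j$, has the form $\xi_0-\xi t+\sum_j\xi_j/(t+\mu_j)$, where $\xi\ge0$ and $\xi_j\ge0$ for $j\ge1$. Since $\varphi(t)\ge0$ for $t\ge0$, we also have $\xi=0$ and $\xi_0\ge0$. This holds for every $c$, so
$$M(I+tZ)=Q_0+\sum_j\frac{Q_j}{t+\mu_j}$$
for positive semidefinite matrices $Q_0,Q_1,\dots$. It follows that
$$\begin{pmatrix}M(I)&M(X)\\M(X)&M(X)+D_ZM(X)\end{pmatrix}=\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes Q_0+\sum_j\begin{pmatrix}\frac1{\mu_j}&\frac1{1+\mu_j}\\[2pt]\frac1{1+\mu_j}&\frac{\mu_j}{(1+\mu_j)^2}\end{pmatrix}\otimes Q_j\succeq0.$$
Taking a Schur complement gives the result. □

### 4.3. Choosing the Penalties.

To combine the last two lemmas, we need $Z$ to be a multiple of $Y$. Since $Y$ depends on $X=I+Z$, this is a fixed point problem.

**Lemma 4.4.** *If $C>0$ and $n\ge(C+2)k$, there is a positive diagonal matrix $W$ such that $w_i=C\gamma_i/\delta_i$ at $X=I+AWA^\intercal$, for all $i$.*

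*Proof.* For each positive integer $L$, Brouwer's theorem gives $w\in[0,L]^n$ with $w_i=\min(L,C\gamma_i/\delta_i)$ for all $i$. These entries are positive, so we are done if for some $L$ they are all less than $L$.

Otherwise, pass to a subsequence along which $w$ converges in $[0,\infty]^n$. The set $J$ of coordinates tending to infinity is nonempty. Let
$$G=A^\intercal A,\qquad G_w=A^\intercal X^{-1}A=(G^{-1}+W)^{-1},\qquad\pi_i=\frac{\gamma_i}{R}=\frac{\sum_{T\ni i}a_T\det(G_w|_T)}{p_{\vec a}(G_w)}.$$

For $i\notin T$, the ratio $\Delta_{T+i}/\Delta_T$ is a Schur complement in $G_w|_{T+i}$, so it is at least $1/(G_w^{-1})_{ii}$. Thus $\delta_i\ge\beta_i/(w_i+(G^{-1})_{ii})$. Combining this with $w_i\delta_i\le C\gamma_i$ gives
$$\frac{w_i}{w_i+(G^{-1})_{ii}}(1-\pi_i)\le C\pi_i.$$
So $\liminf\pi_i\ge1/(C+1)$ for $i\in J$. Since $\sum_i\pi_i=k$, we get $|J|\le(C+1)k\le n-k$.

On the other hand, block inversion shows that $G_w$ converges to a matrix which is zero in the rows and columns of $J$, and positive definite on the complement of $J$. This complement contains a set $T$ of size $k$, and $a_T>0$. Hence $p_{\vec a}(G_w)$ has a positive limit, and $\pi_i\to0$ for $i\in J$. This is a contradiction. □

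### 4.4. Comparison with Ridge Regression.

**Theorem 4.5.** *Let $(A,\vec a)$ be generic, let $0<\tau\le C$, and suppose that $n\ge(C+2)k$. There are positive diagonal matrices $W$ and $W'$ such that*
$$\rho_{W'}(A,b)\le\eta_{\vec a}(A,b)\quad\text{for all }b,$$
*and such that*
$$d(W)\le(C+1)k,\qquad W'\preceq\frac1C\Big(1+\tau+\frac1{4\tau}\Big)W,$$
$$\operatorname{tr}\big((I+AWA^\intercal)^{-1}AW'A^\intercal\big)\le\frac kC\Big((1+\tau)(C+1)+\frac1{4\tau}\Big).$$

*Proof.* Take $W$ from Lemma 4.4, and let $Z=AWA^\intercal$ and $X=I+Z$. We use the scaling and notation of Lemma 4.2, so that $w_i=C\omega_i$ and $Z=CY$. Define
$$w_i'=\Big(1+\tau+\frac{\kappa_i}{4\tau}\Big)\omega_i.$$
These weights do not depend on $b$, and the bound on $W'$ follows from $\kappa_i\le1$.

Fix $b$, and let $u=Mb$ and $h=\sum_ih_i$. Multiplying (4.5) by $u^\intercal$ on the left and $b$ on the right gives
$$b^\intercal Mb=\|u\|^2+C\sum_i\omega_iz_i^2+\sum_ix_iz_i.$$
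By (4.6) and the AM–GM inequality,
$$x_iz_i\le\omega_iz_i^2+\tau h_i+\frac{\kappa_i}{4\tau}\omega_iz_i^2.$$
Now Lemma 4.3 and (4.7) give
$$\begin{aligned}u^\intercal M(I)^{-1}u&\le b^\intercal Mb-Ch\\&\le\|u\|^2+\sum_i\Big(C+1+\frac{\kappa_i}{4\tau}\Big)\omega_iz_i^2-(C-\tau)h\\&\le\|u\|^2+\sum_iw_i'z_i^2.\end{aligned}$$
Here $z_i=v_i^\intercal u$, and $u$ ranges over all of $\mathbb{R}^m$ as $b$ does. So $M(I)^{-1}\preceq I+AW'A^\intercal$, and inverting gives $\rho_{W'}\le\eta_{\vec a}$.

It remains to bound the traces. Let $l_i=w_iv_i^\intercal X^{-1}v_i$, so that $d(W)=\sum_il_i$ and $\kappa_il_i=l_i-w_i\delta_i$. By (4.3) and $Z\preceq X$,
$$\sum_i\kappa_il_i=\operatorname{tr}\big((X^{-1}-M)Z\big)\le\operatorname{tr}\big((X^{-1}-M)X\big)=k.$$
Since $\sum_iw_i\delta_i=Ck$, this shows that $d(W)\le(C+1)k$. The last bound follows from these two inequalities, because
$$\operatorname{tr}(X^{-1}AW'A^\intercal)=\frac1C\sum_i\Big(1+\tau+\frac{\kappa_i}{4\tau}\Big)l_i.\qquad\square$$

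### 4.5. The Main Theorem.

We now remove the genericity assumption. Suppose only that $f$ is stable with nonnegative coefficients, and that $p_{\vec a}(A^\intercal A)>0$. Given $C$, choose an integer $n'\ge\max(n,(C+2)k)$. For $\zeta>0$, let
$$\tilde A=\begin{pmatrix}A\ \ 0\\\zeta I_{n'}\end{pmatrix},\qquad\tilde b=\begin{pmatrix}b\\0\end{pmatrix}.$$
Let $\sigma=x_1+\dots+x_{n'}$. The polynomial $f(x_1+\zeta\sigma,\dots,x_n+\zeta\sigma)$ is stable, and therefore so is its multiaffine part. The coefficients $\tilde a$ of this multiaffine part are all positive, so $(\tilde A,\tilde a)$ is generic. We have
$$\ell(A_{S\cap[n]},b)\le\ell(\tilde A_S,\tilde b),\qquad\lim_{\zeta\to0}\eta_{\tilde a}(\tilde A,\tilde b)=\eta_{\vec a}(A,b).\tag{4.8}$$
The inequality holds because adding rows cannot decrease a loss. The limit follows from (1.1), and it is uniform over unit vectors $b$, since these functions are quadratic forms.

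**Theorem 4.6.** *Let $p_{\vec a}$ be an lpm polynomial of degree $k$ with nonnegative coefficients that is hyperbolic with respect to $I$, and suppose that $p_{\vec a}(A^\intercal A)>0$. For every $\theta>0$, there is a positive diagonal matrix $W$ with $d(W)\le3k$ such that*
$$\rho_W(A,b)\le\eta_{\vec a}(A,b)+\theta\|b\|^2\quad\text{for all }b.$$

*Proof.* Apply Theorem 4.5 to $(\tilde A,\tilde a)$ with $C=2$ and $\tau=1/2$. It gives $\tilde W'\preceq\tilde W$, where $\tilde W$ has at most $3k$ degrees of freedom, and so $\rho_{\tilde W}\le\rho_{\tilde W'}\le\eta_{\tilde a}$.

Define $W$ by $1/w_i=\zeta^2+1/\tilde w_i$ for $i\in[n]$. Then $\rho_W(A,b)=\rho_{\tilde W}(\tilde A,\tilde b)$. The number $d(W)$ is the sum of $1-\rho_W(A,b)$ over the standard basis vectors $b$. The corresponding sum for $\tilde A$ contains these terms together with other nonnegative terms, so $d(W)\le3k$. Now take $\zeta$ small and use (4.8). □

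**Theorem 4.7.** *Let $p_{\vec a}$ and $A$ be as in Theorem 4.6, and let $\epsilon>0$. There is a set $S$ with*
$$|S|<k\,(1+\epsilon^{-1/3})^3$$
*such that*
$$\ell(A_S,b)\le(1+\epsilon)\,\eta_{\vec a}(A,b)\quad\text{for all }b\in\mathbb{R}^m.$$
*For each subspace $V$ of dimension $r$, there is also a set with $|S|<3k+\min(r,3k)/\epsilon$ that satisfies this inequality for all $b\in V$.*

*Proof.* Let $\nu=\epsilon^{-1/3}$, and take $C=\nu(2+\nu)$ and $\tau=\nu/(1+\nu)^2\le C$. Then $C+1=(1+\nu)^2$, and
$$(1+\tau)(C+1)+\frac1{4\tau}=(1+\nu)^2+\nu+\frac{(1+\nu)^2}{4\nu}\le(1+\nu)^2\Big(1+\frac2\nu\Big)=\frac{C(1+\nu)^2}{\nu^2}.$$
Apply Theorem 4.5 and then Lemma 2.4(a) to $(\tilde A,\tilde a)$. We obtain a set $S$ with
$$|S|<k(1+\nu)^2+\nu^3\cdot\frac{k(1+\nu)^2}{\nu^2}=k(1+\nu)^3$$
such that $\ell(\tilde A_S,\tilde b)\le(1+\epsilon)\eta_{\tilde a}(\tilde A,\tilde b)$ for all $b$. There are only finitely many subsets of $[n']$, so one of them works along a sequence $\zeta\to0$. By (4.8), its intersection with $[n]$ proves the first claim.

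For the second claim, take $W$ from Theorem 4.6. Apply Lemma 2.4(b) if $r\le3k$, and Lemma 2.4(a) with $W'=W$ otherwise. Again, one set works along a sequence $\theta\to0$. □

**Remark 4.8.** Our proof of the first bound in Theorem 4.7 uses Brouwer's theorem, and we do not claim an efficient algorithm for it. The penalties in Theorem 4.6, however, are described by a convex program.

Suppose that $G=A^\intercal A$ and $H=\nabla\log p_{\vec a}(G)$ are positive definite, and write $D=W^{-1}$. The quadratic forms $\eta_{\vec a}$ and $\rho_W$ have matrices $I-AHA^\intercal$ and $I-A(G+D)^{-1}A^\intercal$. Letting $\theta\to0$, Theorem 4.6 says that the program
$$\begin{aligned}\text{minimize}\quad&\operatorname{tr}\big(G(G+D)^{-1}\big)\\\text{such that}\quad&0\preceq D\preceq H^{-1}-G,\quad D\text{ diagonal}\end{aligned}$$
has value at most $3k$.

The constant $3$ cannot be replaced by anything less than $2$. Take $k=1$, $\vec a=\vec 1$ and $G=\vec 1\,\vec 1^\intercal+\zeta^2I$, so that $H^{-1}=\operatorname{tr}(G)I$. By symmetry and convexity, an optimal solution is $D=(n-1)\zeta^2I$. Its value is
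$$\frac{n+\zeta^2}{n+n\zeta^2}+\frac{n-1}{n},$$
which tends to $2$ as $\zeta\to0$ and $n\to\infty$. For general $k$, take a direct sum of $k$ copies, with $f$ the product of the sums of the variables in each copy. We do not know the best constant.

## 5. Nonhyperbolic Weights

The identity (1.1) and the guarantee for a single response only require $\vec a$ to be nonnegative. We now show that this is not enough for Theorem 4.7.

**Theorem 5.1.** *For every $\epsilon>0$ and every positive integer $L$, there are $k$, $A$ and nonnegative weights $\vec a$ such that every set $S$ with $|S|\le Lk$ has*
$$\ell(A_S,b)>(1+\epsilon)\eta_{\vec a}(A,b)\quad\text{for some }b.$$

*Proof.* Choose an integer $N>2L(1+\epsilon)$, and let $d=\binom{N-1}{2L}$ and $k=2d$. Let $E$ be a space with an orthonormal basis $b_J$ indexed by $J\in\binom{[N]}{2L}$. Let $E_j$ be the span of the $b_J$ with $j\notin J$, and identify it isometrically with $\mathbb{R}^d$. We work in the orthogonal sum $E\oplus F_1\oplus\dots\oplus F_N$, where each $F_j$ is a copy of $\mathbb{R}^d$.

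The columns of $A$ form $N$ groups of size $k$. For a small $\zeta>0$, group $j$ consists of the vectors
$$(1,l,\dots,l^{d-1})\oplus\zeta\,(l^d,\dots,l^{2d-1})\in F_j\oplus E_j,\qquad l=1,\dots,2d.$$
By the Vandermonde determinant, these vectors form a basis of $F_j\oplus E_j$, and any $d$ of their components in $F_j$ are independent.

Let $a_T=1$ if $T$ is a group, and $a_T=0$ otherwise. All groups have the same Gram determinant, so $T$ is a uniformly random group. The loss of group $j$ on $b_J$ is $1$ if $j\in J$, and $0$ otherwise. Hence
$$\eta_{\vec a}(A,b_J)=\frac{2L}{N}<\frac1{1+\epsilon}.$$

If $|S|\le Lk=2Ld$, then fewer than $2L$ groups have more than $d$ columns in $S$. Choose $J$ containing all of these groups. The groups in $J$ are orthogonal to $b_J$.

For $j\notin J$, the selected columns of group $j$ have independent components in $F_j$. So there is $u_j\in F_j$, not depending on $\zeta$, such that $b_J+\zeta u_j$ is orthogonal to them. Then $u=b_J+\zeta\sum_{j\notin J}u_j$ lies in $S^\perp$, and
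$$\ell(A_S,b_J)\ge\frac{(u^\intercal b_J)^2}{\|u\|^2}=1-O(\zeta^2).$$
There are finitely many sets $S$, so one sufficiently small $\zeta$ works for all of them. □

## References

[1] Ahmed El Alaoui and Michael W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. In *Advances in Neural Information Processing Systems*, 2015.

[2] Nima Anari and Shayan Oveis Gharan. A generalization of permanent inequalities and applications in counting and optimization. In *ACM Symposium on Theory of Computing*, 2017.

[3] Grigoriy Blekherman, Mario Kummer, Raman Sanyal, Kevin Shu, and Shengding Sun. Linear principal minor polynomials: Hyperbolic determinantal inequalities and spectral containment. *arXiv preprint arXiv:2112.13321*, 2021.

[4] Petter Brändén. Polynomials with the half-plane property and matroid theory. *Advances in Mathematics*, 216(1):302–320, 2007.

[5] Jian-Feng Cai, Zhiqiang Xu, and Zili Xu. Interlacing polynomial method for the column subset selection problem. *arXiv preprint arXiv:2303.07984*, 2023.

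[6] Jian-Feng Cai, Zhiqiang Xu, and Zili Xu. Interlacing polynomial method for matrix approximation via generalized column and row selection. *arXiv preprint arXiv:2312.01715*, 2023.

[7] Abdellah Chkifa, Matthieu Dolbeault, David Krieg, and Mario Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. *arXiv preprint arXiv:2602.18719*, 2026.

[8] Young-Bin Choe, James G. Oxley, Alan D. Sokal, and David G. Wagner. Homogeneous multivariate polynomials with the half-plane property. *Advances in Applied Mathematics*, 32:88–187, 2004.

[9] John N. Darroch. On the distribution of the number of successes in independent trials. *The Annals of Mathematical Statistics*, 35(3):1317–1321, 1964.

[10] Michał Dereziński and Michael W. Mahoney. Determinantal point processes in randomized numerical linear algebra. *arXiv preprint arXiv:2005.03185*, 2020.

[11] Michaël Fanuel, Joachim Schreurs, and Johan A. K. Suykens. Diversity sampling is an implicit regularization for kernel methods. *arXiv preprint arXiv:2002.08616*, 2020.

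[12] Venkatesan Guruswami and Ali Kemal Sinop. Optimal column-based low-rank matrix reconstruction. In *ACM-SIAM Symposium on Discrete Algorithms*, 2012.

[13] Adam W. Marcus, Daniel A. Spielman, and Nikhil Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 182(1):307–325, 2015.

[14] Adam W. Marcus, Daniel A. Spielman, and Nikhil Srivastava. Interlacing families III: Sharper restricted invertibility estimates. *Israel Journal of Mathematics*, 247:519–546, 2022.

[15] Mohan Ravichandran. Principal submatrices, restricted invertibility, and a quantitative Gauss–Lucas theorem. *International Mathematics Research Notices*, 2020.

[16] Joachim Schreurs, Michaël Fanuel, and Johan A. K. Suykens. Ensemble kernel methods, implicit regularization and determinantal point processes. *arXiv preprint arXiv:2006.13701*, 2020.

[17] Kevin Shu. Sparse linear regression and hyperbolic polynomials. Preprint.

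[18] Kevin Shu. Quadratic programs with sparsity constraints via polynomial roots. *arXiv preprint arXiv:2208.11143*, 2022.

[19] Daniel A. Spielman and Nikhil Srivastava. An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics*, 190:83–91, 2012.

[20] David G. Wagner. Multivariate stable polynomials: theory and applications. *Bulletin of the American Mathematical Society*, 48(1):53–84, 2011.
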